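\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Closed Forms and Regularization in Wasserstein Distributionally Robust Optimization:\\ A Pitman--Koopman--Darmois Theorem}
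\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (DRO) is often interpreted and solved through identities that express the worst-case risk by a few statistics of the data. Norm regularization and mean--covariance reformulations are the main examples. Existing impossibility theorems exclude one prescribed identity at a time. We ask which identities can exist at all, for Wasserstein balls of any type $p\in(1,\infty)$. For expected losses we prove a dichotomy: either the worst-case risk is given by one explicit formula, or no continuous summary of $N$ observations by fewer than $N$ numbers determines it. The result covers data-dependent regularizers and requires no convexity. It holds for affine decision rules under any norm and for piecewise smooth nonlinear rules under the Euclidean norm. We then treat arbitrary continuous decision criteria. For $p=2$, the worst-case risk is a function of finitely many smooth generalized moments if and only if the criterion depends only on the mean and the covariance. If $p$ is not an even integer, only the mean is allowed. Finally, we characterize the criteria for which Wasserstein DRO amounts to regularizing the nominal risk.

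\medskip
\noindent{\bf Key-words}: distributionally robust optimization, Wasserstein metrics, regularization, sufficient statistics, Hamilton--Jacobi equations
\end{abstract}

\section{Introduction}
Many problems in machine learning (ML) and operations research (OR) can be written as
\[
\inf_{\bb\in\mathcal D}\rho(f_{\bb}(X)),
\]
where $X$ is a random vector in $\R^n$, $f_{\bb}$ is a decision rule and $\rho$ is a measure of risk. Wasserstein distributionally robust optimization (DRO) replaces this problem by
\begin{equation}\label{eq:dro}
\inf_{\bb\in\mathcal D}\ \sup_{F\in\B_p(G,\epsilon)}\rho^F(f_{\bb}(X)),
\end{equation}
where $\B_p(G,\epsilon)$ is the type-$p$ Wasserstein ball of radius $\epsilon$ around a reference distribution $G$.

Much of the appeal of \eqref{eq:dro} comes from two families of cases in which the supremum can be written down. In the first, it is the nominal risk, or its $p$th root, adjusted by a norm of $\bb$ \citep{W14,SKE19,BKM19}. In the second, $p=2$ and the supremum is a function of the mean and the covariance of $G$ \citep{K19,NSFK21}. In both, the worst-case risk depends on the data only through a few statistics.

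\citet{WLM22} asked how far the link with regularization extends. They enlarged the first family considerably and proved two impossibility theorems. For $p>1$, affine rules and convex losses $\ell$, the additive formula $\E^G[\ell]+C\epsilon\|\bb\|_*$ holds only for linear and absolute losses. The analogous formula for $(\E^G[\ell^p])^{1/p}$, with $\ell$ Lipschitz, holds only for four piecewise linear losses. These theorems exclude two particular formulas. They leave open whether logistic regression or a neural network has an exact reformulation with some other penalty. The penalty might depend on the data, as the gradient norm in the first-order expansion of \eqref{eq:dro} does. They also leave open which general criteria $\rho$ have an exact reformulation.

In this paper we address these questions without prescribing a formula. We only require that the worst-case risk be determined by finitely many statistics. The Pitman--Koopman--Darmois theorem \citep{D35,K36,P36} says that a regular statistical model with sufficient statistics of bounded dimension is an exponential family. We prove a counterpart for Wasserstein DRO, in which sums of $p$th powers of distance-like functions take the place of exponential families.

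\subsection*{Related Work}
\emph{From the perspective of exact reformulations}. The closest results are the impossibility theorems of \citet{WLM22} and of \citet{ZMW26}. The latter show that, among criteria $\inf_s\E[\ell(Z-s)]$ with $\ell$ convex, only the check loss satisfies the additive formula for $p>1$. \citet{CLT24} give sufficient conditions for the $p$th-root formula under general costs. Mean--covariance reformulations rest on the bound of \citet{G90}; see also \citet{BCZ22} and \citet{JZZ26}. Our Corollary \ref{cor:moments} is a converse to these reformulations. Data-dependent regularizers arise as approximations in \citet{GCK24} and \citet{BDOW21}.

\emph{From the perspective of methods}. Envelopes of the loss are a standard tool in Wasserstein DRO \citep{BM19,GK23,SADK23}, and they solve a Hamilton--Jacobi equation. Solutions of nonlinear equations that stay in a finite-dimensional space are studied by \citet{GS07}. Our main technical step is a rigidity theorem for such solutions in any dimension. We borrow four classical ideas: the Borsuk--Ulam argument for nonlinear widths \citep{DHM89}, the affine leaves of gradient maps of constant rank \citep{HN59}, the link between differentiability of a distance function and nearest points \citep{F80}, and the convexity argument for Chebyshev sets in \citet{V73}.

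\subsection*{Recap of Major Contributions and Practical Implications}
\begin{enumerate}
\item For expected losses there is only one closed form, and a loss that does not satisfy it allows no continuous summary of dimension below the sample size (Theorem \ref{th:main}). The hinge, logistic and Huber losses are of the latter kind, and so is $p$th-power regression with any piecewise smooth non-affine predictor.
\item For arbitrary criteria, every reformulation through differentiable moments is built from the losses of Theorem \ref{th:main} (Theorem \ref{th:moments}). For $p=2$, smooth moments can never achieve more than the mean and the covariance do.
\item Under a mild nondegeneracy condition, we describe all criteria whose worst-case risk is a function of the nominal risk (Theorem \ref{th:nominal}). Under affine rules they are increasing transforms of suprema of shifted convex distortion functionals with a common norm.
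\end{enumerate}

\section{Wasserstein Distributionally Robust Optimization Model}\label{sec:model}
Throughout, $p\in(1,\infty)$ and $1/p+1/q=1$. Random vectors are defined on an atomless probability space, and $F_X$ is the distribution of $X$. Let $\M_p(\R^n)$ be the set of distributions with a finite $p$th moment, and let
\[
W_p(F,G)=\inf_{X\sim F,\,X'\sim G}\big(\E[\|X-X'\|^p]\big)^{1/p},\qquad
\B_p(G,\epsilon)=\{F\in\M_p(\R^n):W_p(F,G)\le\epsilon\}.
\]
The norm $\|\cdot\|$ is Euclidean unless stated otherwise.

We fix the decision $\bb$ and drop it from the notation, so all statistics and constants below may depend on $\bb$. A \emph{criterion} is a $W_p$-continuous map $J:\M_p(\R^n)\to\R$, typically $J(F)=\rho^F(f_{\bb}(X))$. Its worst-case risk is
\[
J_\epsilon(G)=\sup_{F\in\B_p(G,\epsilon)}J(F).
\]
For any norm on $\R^n$ with dual norm $\|\cdot\|_*$, Proposition 1 of \citet{WLM22} gives
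\begin{equation}\label{eq:proj}
\sup_{F\in\B_p(G,\epsilon)}\rho^F(\bb^\top X)=\sup_{F\in\B_p(G_{\bb},\,\epsilon\|\bb\|_*)}\rho^F(Z),
\end{equation}
where $G_{\bb}$ is the distribution of $\bb^\top X$ under $G$. Our results for $n=1$ therefore cover affine rules in every dimension and under every norm. Classification with an unperturbed label $Y\in\{-1,1\}$ is included by replacing $X$ with $YX$.

For an expected loss $J(F)=\E^F[f(X)]$, the function $f$ is the composition of the loss with the decision rule. We impose the following condition on it.

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is continuous and $|f(x)|\le C(1+\|x\|^p)$ for some $C$. If $n\ge2$, then $f$ is $C^\infty$ on a dense open set.
\end{assumption}

The last condition allows kinks, such as those of ReLU networks and of linear recourse functions. No smoothness is assumed under affine rules. The \emph{envelopes} of $f$ are
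\[
u_t(x)=\sup_{y\in\R^n}\{f(y)-c_t(x,y)\},\qquad c_t(x,y)=\frac{\|y-x\|^p}{p\,t^{p-1}},\qquad 0<t<T,
\]
where $T=\sup\{t>0:u_t(0)<\infty\}\in(0,\infty]$.

\section{A Sufficient Statistics Perspective}\label{sec:stat}

\subsection{The case of expected function}
Let $J(F)=\E^F[f(X)]$, and write $\widehat F_N=\frac1N\sum_{i=1}^N\delta_{x_i}$.

\begin{definition}
A \emph{summary of dimension $m$} for samples of size $N$ is a continuous map $S:(\R^n)^N\to\R^m$ such that, for some function $\Phi$,
\[
J_\epsilon(\widehat F_N)=\Phi(S(x_1,\dots,x_N),\epsilon)\quad\text{for all }x_1,\dots,x_N\in\R^n\text{ and }\epsilon\ge0.
\]
\end{definition}

The function $\Phi$ is arbitrary, and may for instance be the value of a semidefinite program. The map $S$ need not consist of sample averages. A norm regularization formula gives a summary of dimension one, and a formula with $k$ continuous data-dependent penalties gives one of dimension $k+1$. The same summary must serve all radii, as it does in both families described in the introduction.

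\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, the following statements are equivalent.
\begin{itemize}
\item[(i)] For some $N$, samples of size $N$ have a summary of dimension less than $N$.
\item[(ii)] The envelopes $u_t$, $0<t<T$, span a finite-dimensional space.
\item[(iii)] There are distinct numbers $\kappa_0,\dots,\kappa_r$ and continuous functions $g_0,\dots,g_r\ge0$ with growth of order at most $p$ such that, for all $G\in\M_p(\R^n)$ and $\epsilon\ge0$,
\begin{equation}\label{eq:closed}
J_\epsilon(G)=\E^G[f]+\max_{\substack{\epsilon_0,\dots,\epsilon_r\ge0\\ \sum_j\epsilon_j^p\le\epsilon^p}}\ \sum_{j=0}^r\int_0^{\epsilon_j}\Big(\big(\E^G[g_j]\big)^{1/p}+\kappa_js\Big)_+^{p-1}\dd s .
\end{equation}
\end{itemize}
\end{theorem}

We call $f$ \emph{solvable} if these statements hold. In \eqref{eq:closed}, a term with $\kappa_j=0$ is an additive penalty, a term with $\kappa_j>0$ is a penalty of square-root Lasso type, and a term with $\kappa_j<0$ is its concave analogue. So the only closed form is the one that splits the transport budget among finitely many such penalties. The formula also restricts the shape of the loss.

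\begin{proposition}\label{prop:shape}
If $f$ is solvable, then in \eqref{eq:closed} one can take $\kappa_0=0$, $g_0$ constant and $g_j=|\kappa_j|^pd_j^p$ for $j\ge1$. Here each $d_j\not\equiv0$ is nonnegative and $1$-Lipschitz, and $\|\nabla d_j\|=1$ a.e.\ on $\{d_j>0\}$. Moreover,
\[
f=f_0+\sum_{j=1}^r\frac{g_j}{p\kappa_j},\qquad \|\nabla f_0\|^q=g_0\ \text{ a.e.},\qquad \|\nabla f\|^q=\sum_{j=0}^rg_j\ \text{ a.e.},
\]
with $f_0$ Lipschitz. If $p\ne2$ or $n=1$, the sets $\{g_j>0\}$, $j=0,\dots,r$, are pairwise disjoint.
\end{proposition}

For convex losses under affine rules, this gives a finite list.

\begin{corollary}\label{cor:convex}
A nonconstant convex function $\ell:\R\to\R$ with growth of order at most $p$ is solvable if and only if, up to a positive factor and an additive constant, it has one of the following forms:
\begin{itemize}
\item[(a)] $\ell(x)=x$, $\ell(x)=-x$ or $\ell(x)=|x-b|$;
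\item[(b)] $\ell(x)=(|x-b|+c)^p$ with $c>0$;
\item[(c)] $\ell(x)=a_+(x-b_+)_+^p+a_-(b_--x)_+^p$ with $a_+,a_-\ge0$ and $b_-\le b_+$.
\end{itemize}
\end{corollary}

The only losses here that do not appear in Theorems 3 and 4 of \citet{WLM22} are those in (c) with distinct positive weights, such as the expectile loss for $p=2$. For them, two partial moments form a summary.

\begin{example}[Classification and regression]
The hinge, logistic and Huber losses are not in the list for any $p$. Neither is $|x|^s$ for $1<s<p$. For these losses and $\bb\ne0$, the $N$ scores $\bb^\top x_1,\dots,\bb^\top x_N$ form a summary by \eqref{eq:proj}, and no summary is smaller. Thus, for a convex loss under an affine rule, the least dimension of a summary is either at most $2$ or exactly $N$.
\end{example}

\subsection{The case of general criteria}
We now let $J$ be any criterion and consider reformulations through generalized moments:
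\begin{equation}\label{eq:mom}
J_\epsilon(G)=\Phi\big(\E^G[\psi_1],\dots,\E^G[\psi_m],\epsilon\big)\quad\text{for all }G\in\M_p(\R^n)\text{ and }\epsilon\ge0.
\end{equation}

\begin{assumption}\label{ass:psi}
Each $\psi_i$ satisfies Assumption \ref{ass}, is $C^1$, and obeys $\|\nabla\psi_i(x)\|\le C(1+\|x\|^{p-1})$.
\end{assumption}

The next result requires neither convexity nor differentiability of $J$.

\begin{theorem}\label{th:moments}
Let $J$ be a criterion that satisfies \eqref{eq:mom} under Assumption \ref{ass:psi}. Then there are solvable functions $f_1,\dots,f_k$ in the span of $\psi_1,\dots,\psi_m$ such that $J(G)$ and $J_\epsilon(G)$ depend on $G$ only through $\E^G[f_1],\dots,\E^G[f_k]$. If all $\psi_i$ are $C^\infty$, then the $f_i$ are polynomials of degree at most $p$ when $p$ is an even integer, and are affine otherwise.
\end{theorem}

\begin{corollary}\label{cor:moments}
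Say that $J$ has a \emph{smooth moment reformulation} if \eqref{eq:mom} holds for some $C^\infty$ functions that satisfy Assumption \ref{ass:psi}.
\begin{itemize}
\item[(i)] For $p=2$, a criterion has one if and only if it is a function of the mean and the covariance.
\item[(ii)] If $p$ is not an even integer, a criterion has one if and only if it is a function of the mean.
\end{itemize}
\end{corollary}

Hence the mean--covariance approach cannot be made exact for any further criterion by adding finitely many smooth features.

\section{A Regularization Perspective}\label{sec:reg}
Criteria such as Conditional Value-at-Risk are not functions of finitely many moments, yet their worst-case risk is determined by their nominal value. We now describe the criteria with this property. Call $J$ \emph{unsaturated} if $J_\epsilon(G)<\sup J$ for all $G$ and $\epsilon$. This holds whenever $J$ is unbounded above and its worst-case risks are finite.

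\begin{theorem}\label{th:nominal}
Let $\|\cdot\|$ be any norm on $\R^n$ that is differentiable away from the origin, and let $J$ be an unsaturated criterion. The following statements are equivalent.
\begin{itemize}
\item[(i)] For some function $\Phi$, $J_\epsilon(G)=\Phi(J(G),\epsilon)$ for all $G$ and $\epsilon\ge0$.
\item[(ii)] For some continuous and strictly increasing $\phi$ on the range of $J$, $\phi(J_\epsilon(G))=\phi(J(G))+\epsilon$ for all $G$ and $\epsilon\ge0$.
\item[(iii)] For some such $\phi$ and some set $\mathcal W$ of pairs $(W,a)$, where $a\in\R$ and $W$ is a random vector with $\E[\|W\|_*^q]=1$,
\[
\phi(J(F_X))=\sup_{(W,a)\in\mathcal W}\{\E[W^\top X]-a\}\quad\text{whenever }\E[\|X\|^p]<\infty.
\]
\end{itemize}
\end{theorem}

For $n=1$, law invariance and the Hardy--Littlewood inequality turn (iii) into
\[
\phi(\rho(Z))=\sup_{(h,a)}\Big\{\int_0^1F_Z^{-1}(s)\,\dd h(s)-a\Big\},\qquad h\text{ convex},\quad\int_0^1|h'(s)|^q\,\dd s=1.
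\]
By \eqref{eq:proj}, problem \eqref{eq:dro} with an affine rule then amounts to minimizing $\phi(\rho^G(\bb^\top X))+\epsilon\|\bb\|_*$. Proposition 2 of \citet{WLM22} is the case of a single $h$. Theorem \ref{th:nominal} shows that it generates every exact regularization of an unsaturated criterion, through shifts, suprema and a change of scale. In particular, convexity of $\phi\circ\rho$ is forced by exact regularization, and so is the dual-norm penalty.

\begin{remark}
Differentiability of the norm cannot be dropped when $n\ge2$. Under the $\ell_\infty$ norm, the nonconvex loss $f(x)=\min\{x_1,x_2\}$ satisfies $J_\epsilon=J+\epsilon$.
\end{remark}

\section{Beyond Affine Decision Rules}\label{sec:beyond}
The preceding results show that most nonlinear models have no closed form.

\begin{corollary}\label{cor:smooth}
Let $f\in C^\infty(\R^n)$ satisfy Assumption \ref{ass}. For $p=2$, $f$ is solvable if and only if it is a polynomial of degree at most two. If $p$ is not an integer, $f$ is solvable if and only if it is affine.
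\end{corollary}

For regression, write $x=(x_1,z)$ and let $h(z)$ be the prediction of $x_1$.

\begin{corollary}\label{cor:reg}
Let $h:\R^{n-1}\to\R$ be continuous with at most linear growth.
\begin{itemize}
\item[(i)] Suppose that $J(F)=\rho^F(X_1-h(Z))$ satisfies the hypotheses and statement (i) of Theorem \ref{th:nominal}, and that $\{s\in\R:\rho(s)\le c\}$ is nonempty and bounded for some $c$. Then $h$ is affine.
\item[(ii)] If $h$ is $C^\infty$ on a dense open set, then $f(x)=|x_1-h(z)|^p$ is solvable if and only if $h$ is affine.
\end{itemize}
\end{corollary}

For example, for $p=2$, least squares with a non-affine ReLU network has no summary of dimension less than $N$. Some nonsmooth losses are nevertheless solvable, which is why Theorem \ref{th:main} is stated through a formula and not through a list.

\begin{example}[Ordered squares]
Let $p=2$, $\kappa_1>\dots>\kappa_n>0$ and $f(x)=\frac12\sum_j\kappa_jx_{(j)}^2$, where $|x_{(1)}|\ge\dots\ge|x_{(n)}|$. Then $f$ is a maximum of diagonal quadratic forms over permutations. Taking envelopes commutes with maxima, so $u_t(x)=\frac12\sum_j\kappa_j(1-\kappa_jt)^{-1}x_{(j)}^2$. Hence $f$ is solvable, with $d_j(x)=|x_{(j)}|$.
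\end{example}

\section{Conclusion}
For $1<p<\infty$, closed forms in Wasserstein DRO are rare. An expected loss either satisfies \eqref{eq:closed} or has no summary of dimension below the sample size. For general criteria, reformulations through differentiable moments reduce to the same losses, and reformulations through the nominal risk reduce to suprema of affine functionals with a common norm.

Our results concern exact identities that hold for all data and all radii, with unconstrained support. They do not cover $p\in\{1,\infty\}$ or statistics that change with the radius. For nonlinear rules, Theorems \ref{th:main} and \ref{th:moments} use the Euclidean norm and smoothness on a dense open set. We do not know whether the latter condition can be removed.

\appendix

\section{Proofs of Section \ref{sec:stat}}
Put $H(\xi)=\|\xi\|^q/q$ and $u(t,x)=u_t(x)$. For $t<T$, the supremum defining $u_t(x)$ can be restricted to a compact set, locally uniformly in $(t,x)$. This gives the usual properties of the Hopf--Lax formula \citep[Section 3.3]{E10}.
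\begin{itemize}
\item[(E1)] $u$ is locally Lipschitz on $(0,T)\times\R^n$, and each $u_t$ has growth of order at most $p$. As $t\downarrow0$, the maximizers tend to $x$ and $u_t\to f$, locally uniformly.
\item[(E2)] If $u_t$ is differentiable at $x$, the maximizer is unique and equals $x+t\nabla H(\nabla u_t(x))$. Wherever $u$ is differentiable,
\begin{equation}\label{eq:HJ}
\partial_tu=H(\nabla u).
\end{equation}
\item[(E3)] $c_{s+t}(x,y)\le c_s(x,z)+c_t(z,y)$, with equality for $z=x+\frac{s}{s+t}(y-x)$. Hence $(u_s)_t=u_{s+t}$.
\end{itemize}
Strong duality \citep{BM19,GK23}, with multiplier $1/(pt^{p-1})$, states that for $\epsilon>0$
\begin{equation}\label{eq:dual}
J_\epsilon(G)=\inf_{0<t<T}\Big\{\frac{\epsilon^p}{pt^{p-1}}+\E^G[u_t]\Big\}.
\end{equation}
The endpoint $t=T$ may be omitted by monotone convergence. We also use the functions
\[
\gamma_0(t)=\frac tq,\qquad\gamma_\kappa(t)=\frac{(1-\kappa t)^{1-p}-1}{p\kappa}\quad(\kappa\ne0),
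\]
which satisfy $\gamma_\kappa(0)=0$ and $q\gamma_\kappa'(t)=(1-\kappa t)^{-p}$. For distinct $\kappa$ they are linearly independent on every interval $(0,\delta)$, by a Vandermonde argument on their Taylor coefficients.

\subsection{Proof of Theorem \ref{th:main}}
The proof has three steps. A summary confines the envelopes to a finite-dimensional space. This forces a formula locally, for small $t$. The local formula then extends to all $x$ and $t$.

\medskip\noindent{\bf Step 1: From a summary to finite dimension.}

\begin{lemma}\label{lm:BU}
If samples of size $N$ have a summary of dimension $m<N$, then the envelopes span a space of dimension at most $m+1$.
\end{lemma}

\begin{proof}
We have
\[
\frac1N\sum_{i=1}^Nu_t(x_i)=\sup_{\epsilon\ge0}\Big\{J_\epsilon(\widehat F_N)-\frac{\epsilon^p}{pt^{p-1}}\Big\}.
\]
Here ``$\ge$'' follows from \eqref{eq:dual}, and ``$\le$'' follows by moving each $x_i$ to a maximizer. So the summary $S$ determines $\sum_iu_t(x_i)$ for every $t$.

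Suppose that the components of $\mathbf u=(u_{t_1},\dots,u_{t_{m+1}})$ are linearly independent modulo constants. As $\mathbf u$ is locally Lipschitz, its directional derivatives at points of differentiability span $\R^{m+1}$. Choose points $x_i$ and directions $v_i$, $i\le m+1$, such that the vectors $D\mathbf u(x_i)v_i$ form a basis. For $s\in\R^{m+1}$, consider the sample made of the points $x_i+s_iv_i$, padded with zeros to size $N$. Then
\[
\sum_i\big(\mathbf u(x_i+s_iv_i)-\mathbf u(x_i-s_iv_i)\big)=2\sum_is_iD\mathbf u(x_i)v_i+o(\|s\|),
\]
which is nonzero on a small sphere around the origin. By the Borsuk--Ulam theorem, $S$ takes the same value at two antipodal points of that sphere. This is a contradiction.
\end{proof}

\noindent{\bf Step 2: Local rigidity.}
On an open set where $f$ is $C^\infty$ and $\nabla f\ne0$, define the following functions of $y$:
\[
\xi=\nabla f,\qquad w=\nabla H(\xi)=\|\xi\|^{q-2}\xi,\qquad Q=\nabla^2H(\xi),\qquad M=Q\,\nabla^2f .
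\]
The matrix $Q$ is positive definite, $Q\xi=(q-1)w$, and $M$ is the Jacobian of $w$. Since $M$ is self-adjoint for the inner product given by $Q^{-1}$, it has real eigenvalues and $Q^{-1}$-orthogonal eigenspaces that span $\R^n$. Write $w=\sum_jw_j$ for the decomposition into nonzero eigenvectors with distinct eigenvalues $\kappa_j$. We call these eigenvalues \emph{active}.

\begin{lemma}\label{lm:local}
Suppose that the envelopes $u_t$, for $t$ near $0$, span a finite-dimensional space. Then every nonempty open set on which $f$ is $C^\infty$ and $\nabla f\ne0$ contains a ball $U$ on which the active eigenvalues are constant and, for some $\delta>0$,
\[
u_t(x)=f(x)+\sum_j\gamma_{\kappa_j}(t)\|w_j(x)\|^p,\qquad x\in U,\quad 0<t<\delta.
\]
If $p\ne2$, only one eigenvalue is active on $U$.
\end{lemma}

\begin{proof}
We work on a ball $U$, which we shrink finitely many times. We may assume that the eigenvalues of $M$ have constant multiplicities, and that each eigencomponent of $w$ vanishes either everywhere or nowhere. Then the $\kappa_j$ and $w_j$ are smooth.

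By (E1) and the first-order condition, for small $t$ the maximizer for $u_t(x)$ is the smooth solution $y$ of $y=x+tw(y)$. Thus $u$ is smooth there, and
\begin{equation}\label{eq:char}
\nabla u(t,x)=\xi(y),\qquad\partial_tu(t,x)=\|w(y)\|^p/q .
\end{equation}
In the coordinates $(t,y)$, differentiation in $t$ at fixed $x$ is the vector field
\[
\D=\partial_t+\sum_j\frac1{1-t\kappa_j(y)}\,\partial_{w_j},
\]
where $\partial_v$ is the derivative in $y$ along $v$. It suffices to show that the $\kappa_j$ are constant, that only one is active if $p\ne2$, and that
\begin{equation}\label{eq:commute}
\partial_{w_i}w_j=0\quad\text{for }i\ne j.
\end{equation}
Indeed, then $\partial_{w_j}w_j=\partial_{w_j}w=\kappa_jw_j$, so $\D w_j=\kappa_jw_j/(1-\kappa_jt)$ and $w_j(y)=w_j(x)/(1-\kappa_jt)$. For $p=2$ the $w_j$ are orthogonal. In either case \eqref{eq:char} becomes $q\,\partial_tu=\sum_j(1-\kappa_jt)^{-p}\|w_j(x)\|^p$, which is the claim.

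\smallskip\noindent\emph{(a) A linear relation valid for all $t$.}
Let $m$ be the dimension of the span of the envelopes. For each small $t>0$, the $m+1$ functions $\partial_t^l\nabla u(t,\cdot)$, $0\le l\le m$, are linearly dependent. Hence so are the functions $\D^l\xi(t,\cdot)$. For fixed $y$, each component of $\D^l\xi(t,y)$ is a rational function of $t$. Form the matrix of these rational functions, with columns indexed by $l$ and rows indexed by $y$ and the component. Its minors of order $m+1$ vanish for small $t$, hence identically. So there are polynomials $P_0,\dots,P_k$, independent of $y$ and with $P_k\not\equiv0$, such that
\begin{equation}\label{eq:relation}
\sum_{l=0}^kP_l(t)\,\D^l\xi(t,y)=0
\end{equation}
at every $(t,y)\in\R\times U$ where $\D$ is defined. Since $\xi\ne0$, we have $k\ge1$. We will examine \eqref{eq:relation} at the poles of $\D$.

Fix an active eigenvalue $\kappa_i$ that vanishes nowhere on $U$, and put
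\[
\tau=1/\kappa_i,\qquad\sigma=\tau(y)-t,\qquad V=\tau w_i.
\]
Near $\Sigma=\{\sigma=0\}$ we have $\D=\sigma^{-1}\partial_V+\D_0$ with $\D_0$ smooth. Also $\partial_V\xi=Q^{-1}w_i\ne0$.

\smallskip\noindent\emph{(b) We have $\partial_V\tau\equiv0$.}
Otherwise there is a point at which $\partial_V\tau\ne0$ and $P_k(\tau)\ne0$. By induction, $\D^l\xi=\sigma^{1-2l}\tilde a_l$ for $l\ge1$, with $\tilde a_l$ smooth near $\Sigma$. On $\Sigma$,
\[
\tilde a_1=\partial_V\xi,\qquad\tilde a_{l+1}=(1-2l)(\partial_V\tau)\,\tilde a_l.
\]
So $\tilde a_k\ne0$ over the chosen point. Multiplying \eqref{eq:relation} by $\sigma^{2k-1}$ and letting $\sigma\to0$ gives $P_k(\tau)\tilde a_k=0$, a contradiction.

We record two consequences. First, $\partial_V$ is tangent to $\Sigma$, and $\D^l\xi=\sigma^{-l}a_l$ with $a_l$ smooth near $\Sigma$. With $b=\D_0\sigma$, we have on $\Sigma$
\begin{equation}\label{eq:rec}
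a_0=\xi,\qquad a_{l+1}=(\partial_V-lb)\,a_l.
\end{equation}
Second, let $z=y-\tau w$ and $\omega=f-(q-1)\tau H(\xi)$. From $\xi^\top w=qH(\xi)$ and $\xi^\top\dd w=(q-1)\,\dd(H(\xi))$ we get
\[
\dd\omega=\xi^\top\dd z+H(\xi)\,\dd\tau.
\]
Moreover, $\partial_Vz=V-\tau MV=0$. Hence $z$, $\tau$ and $\omega$ are invariant under the flow of $V$. Fix $y_0\in U$, and let $\xi(r)$ be the value of $\xi$ at time $r$ on the flow line from $y_0$. Pulling the last identity back by the flow gives, for small $r$,
\begin{equation}\label{eq:pull}
\dd\omega_{y_0}=\xi(r)^\top\dd z_{y_0}+H(\xi(r))\,\dd\tau_{y_0}.
\end{equation}

\smallskip\noindent\emph{(c) The active eigenvalues are constant.}
Suppose that $\kappa_i$ is not constant. After shrinking $U$, we may assume that $\kappa_i$, $\dd\tau$ and $P_k(\tau)$ vanish nowhere. Multiplying \eqref{eq:relation} by $\sigma^k$ shows that $a_k=0$ on $\Sigma$. Along the flow line, put $e(r)=\exp\int_0^rb$ and use the parameter $s=\int_0^re$. Then \eqref{eq:rec} reads $a_l/e^l=\dd^l\xi/\dd s^l$. So $\xi$ is a vector polynomial in $s$, of some degree $\nu\ge1$.

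Evaluate \eqref{eq:pull} at a vector on which $\dd\tau_{y_0}$ equals $1$. It shows that, on an interval, $H(\xi)$ is a polynomial $\Pi(s)$ of degree at most $\nu$. Therefore
\[
\frac{\Pi'}{\Pi}=\frac q2\,\frac{(\|\xi\|^2)'}{\|\xi\|^2}
\]
as rational functions. Multiplying by $s$ and letting $s\to\infty$ gives $\deg\Pi=q\nu>\nu$, a contradiction.

\smallskip\noindent\emph{(d) If $p\ne2$, only one eigenvalue is active.}
Suppose that there are at least two, and let $\kappa_i$ be a nonzero one. Now $\tau$ is constant, so $b=-1$ and $a_l=\partial_V(\partial_V+1)\cdots(\partial_V+l-1)\xi$ on $\Sigma$. Expand each $P_l$ in powers of $\sigma$ and keep the lowest power of $\sigma$ among the factors $P_l\sigma^{-l}$ in \eqref{eq:relation}. This gives a nontrivial relation with constant coefficients among the $a_l$ on $\Sigma$. Thus $\xi(r)$ solves a nontrivial linear differential equation with constant coefficients, and it extends to an entire function of $r$.

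Let $\cT$ be the range of $\dd z=I-\tau M$, which is the sum of the other eigenspaces of $M$. It is constant along the flow line because $z$ is invariant. By \eqref{eq:pull}, the orthogonal projection $\eta$ of $\xi(r)$ onto $\cT$ is constant. It is nonzero, since $w-w_i\in\cT$ and
\[
\xi^\top(w-w_i)=(q-1)(w-w_i)^\top Q^{-1}(w-w_i)>0.
\]
Along the flow, $w'=MV=w_i$, and $w_i$ has the same component in $\cT^\perp$ as $w$. This component, which is $\|\xi\|^{q-2}(\xi-\eta)$, therefore equals $\exp(r)$ times a fixed vector. That vector is nonzero because $\xi'\ne0$. Hence $\xi(r)=\eta+\zeta(r)v$ for a unit vector $v\in\cT^\perp$, where
\[
\zeta\,(\|\eta\|^2+\zeta^2)^{q/2-1}=C\exp(r),\qquad C>0.
\]
Logarithmic differentiation gives
\[
\zeta'\,\big(\|\eta\|^2+(q-1)\zeta^2\big)=\zeta\,\big(\|\eta\|^2+\zeta^2\big).
\]
The function $\zeta=v^\top\xi$ is entire and nonconstant, so this equation holds on $\mathbb C$. At the two roots of $\|\eta\|^2+(q-1)\zeta^2$, the right-hand side is nonzero because $q\ne2$. So $\zeta$ omits two values, contrary to Picard's theorem.

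\smallskip\noindent\emph{(e) If $p=2$, then \eqref{eq:commute} holds.}
Here $w=\xi$ and $M=\nabla^2f$. Assume that at least two eigenvalues are active, and fix one of them, $\kappa=\kappa_i$, which may be zero. Redefine
\[
z=\xi-\kappa y,\qquad\omega=y^\top z-f+\kappa\|y\|^2/2,
\]
so that $\dd\omega=y^\top\dd z$. The Jacobian $M-\kappa I$ of $z$ has constant rank. So there are local coordinates $(\theta,\theta')$ on $U$ in which $z=z(\theta)$ is an immersion. Then $\omega=\omega(\theta)$, and
\begin{equation}\label{eq:leaf}
\partial_\alpha\omega(\theta)=y^\top\partial_\alpha z(\theta),\qquad\text{where }\partial_\alpha=\partial/\partial\theta_\alpha.
\end{equation}
Fix a leaf $\{\theta=\text{const}\}$. On it, the range $\cT$ of $M-\kappa I$ is the fixed space spanned by the $\partial_\alpha z$. By \eqref{eq:leaf}, the projection of $y$ onto $\cT$ is also fixed. So the leaf is an open subset of an affine space $\mathcal L$ parallel to $\cT^\perp$. The projection $\eta=\sum_{j\ne i}w_j$ of $\xi=z+\kappa y$ onto $\cT$ is constant on the leaf.

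Let $B(y)$ be the inverse of $M(y)-\kappa I$ on $\cT$. Differentiating \eqref{eq:leaf} gives
\[
(\partial_{\alpha'}z)^\top B(y)\,\partial_\alpha z=(\partial_{\alpha'}y)^\top\partial_\alpha z=\partial_{\alpha'}\partial_\alpha\omega-y^\top\partial_{\alpha'}\partial_\alpha z .
\]
Thus $B$ extends to an affine map from $\mathcal L$ to the symmetric operators on $\cT$. With $\mu_j=1/(\kappa_j-\kappa)$, the polynomial identity $\prod_{j\ne i}(B(y)-\mu_j)\,\eta=0$ holds on the leaf, hence on all of $\mathcal L$. Let $L_j$ be the Lagrange polynomials for the nodes $\mu_j$. For each $y\in\mathcal L$, the vector $L_j(B(y))\eta$ is then the orthogonal projection of $\eta$ onto $\ker(B(y)-\mu_j)$. It is a bounded polynomial function on $\mathcal L$, so it is constant. On the leaf it equals $w_j$. Since $w_i$ is tangent to the leaf, \eqref{eq:commute} follows.
\end{proof}

\noindent{\bf Step 3: From the local formula to the global one.}

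\begin{lemma}\label{lm:global}
Let $f$ satisfy Assumption \ref{ass}, let $0<T'\le T$, and suppose that $\cE=\operatorname{span}\{u_t:0<t<T'\}$ is finite-dimensional. Then there are distinct numbers $\kappa_0=0,\kappa_1,\dots,\kappa_r$ and nonnegative $g_0,\dots,g_r\in\cE$, with $g_j\not\equiv0$ for $j\ge1$, such that
\begin{equation}\label{eq:global}
u_t=f+\sum_{j=0}^r\gamma_{\kappa_j}(t)\,g_j\quad\text{on }\R^n,\qquad0<t<T'.
\end{equation}
Moreover, $T'\le T_1:=\inf\{1/\kappa_j:\kappa_j>0\}$, with $\inf\emptyset=\infty$. If $p\ne2$ or $n=1$, then $g_ig_j=0$ for $i\ne j$.
\end{lemma}

\begin{proof}
By (E1), $f\in\cE$ and all members of $\cE$ are locally Lipschitz. Let $\mathcal X$ be the set of points $x$ at which every member of $\cE$ is differentiable and \eqref{eq:HJ} holds for a.e.\ $t$. It has full measure. For an open set $U$, choose points $x_k\in U\cap\mathcal X$ such that the values $v(x_k)$ are linear coordinates on $\cE|_U$. The curve $t\mapsto u_t|_U$ solves the autonomous system
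\begin{equation}\label{eq:ode}
\dot v(x_k)=H(\nabla v(x_k)).
\end{equation}
Each map $v\mapsto\nabla v(x_k)$ is linear and $H$ is $C^1$, so solutions of \eqref{eq:ode} are unique.

We first show that $f$ is smooth on a dense open set also when $n=1$. By (E2), maximizers are unique at points of $\mathcal X$, and hence continuous on $\mathcal X$. So the derivative of each $u_t$, and thus of $f$, is continuous on $\mathcal X$. Any open interval on which $f$ is not constant contains a subinterval $U$ with $f'\ne0$ on $U\cap\mathcal X$. The system \eqref{eq:ode} is $C^\infty$ near $f|_U$, so $t\mapsto u_t|_U$ is $C^\infty$ on some $[0,\delta)$. For $x_0\in U\cap\mathcal X$, the functions
\[
y(t)=x_0+tH'(u_t'(x_0)),\qquad f(y(t))=u_t(x_0)+t\,|u_t'(x_0)|^q/p
\]
are smooth for small $t\ge0$, and $y'(0)\ne0$. Hence $f$ is smooth on an open interval with endpoint $x_0$.

Now let $n$ be arbitrary. Every nonempty open set contains a ball $U$ on which either $f$ is constant or Lemma \ref{lm:local} applies. In both cases, after shrinking $U$, $u$ agrees on $U$ for small $t$ with a function
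\[
\tilde u=f+\sum_j\gamma_{\kappa_j}(t)g_j,\qquad g_j>0\text{ on }U,
\]
where the sum is empty in the first case. Linear independence of the $\gamma_\kappa$ gives $g_j\in\cE|_U$. Both sides of
\begin{equation}\label{eq:analytic}
\|\nabla\tilde u\|^2=(q\,\partial_t\tilde u)^{2/q}
\end{equation}
are real-analytic in $t$ up to the first positive singularity of the $\gamma_{\kappa_j}$. So $\tilde u$ solves \eqref{eq:HJ}, and hence \eqref{eq:ode}, up to that time. By uniqueness, $\tilde u=u$ on $U$ as long as $t<T'$ and $\tilde u$ is defined. Since $\tilde u$ blows up at the singularity, that singularity cannot precede $T'$.

Thus, for $x$ in a dense open set, $t\mapsto u_t(x)-f(x)$ is a finite nonnegative combination of functions $\gamma_\kappa$ on $(0,T')$. As $x$ varies, these functions of $t$ span a space of dimension at most $\dim\cE$. So only finitely many values of $\kappa$ occur in total. By linear independence, each coefficient $g_j(x)$ is a fixed linear combination of values $u_t(x)-f(x)$, at times that may be chosen arbitrarily small. Hence $g_j$ extends to a member of $\cE$. Formula \eqref{eq:global}, nonnegativity and the relations $g_ig_j=0$ extend to $\R^n$ by continuity.
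\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
Lemma \ref{lm:BU} gives (i)$\Rightarrow$(ii). For (iii)$\Rightarrow$(i), use the sample averages of $f,g_0,\dots,g_r$ and any $N>r+2$.

Assume (ii), and apply Lemma \ref{lm:global} with $T'=T$. If $T<T_1$, then $u_T=\lim_{t\uparrow T}u_t$ lies in $\cE$ and has growth of order at most $p$. By (E3), $u_{T+s}$ is then finite for small $s>0$, which is impossible. So $T=T_1$.

For $a\ge0$, direct maximization gives
\[
\sup_{e\ge0}\Big\{\int_0^e(a+\kappa s)_+^{p-1}\dd s-\frac{e^p}{pt^{p-1}}\Big\}=
\begin{cases}\gamma_\kappa(t)\,a^p,&\kappa t<1,\\ \infty,&\kappa t>1,\end{cases}
\]
with maximizer $e=ta/(1-\kappa t)$ in the first case. The integral is concave in $e^p$, because its derivative in that variable is $(a/e+\kappa)_+^{p-1}/p$. By Lagrange duality, for $\epsilon>0$ the maximum in \eqref{eq:closed} equals
\[
\inf_{0<t<T_1}\Big\{\frac{\epsilon^p}{pt^{p-1}}+\sum_j\gamma_{\kappa_j}(t)\,\E^G[g_j]\Big\}.
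\]
By \eqref{eq:dual} and \eqref{eq:global}, this is $J_\epsilon(G)-\E^G[f]$. The case $\epsilon=0$ is trivial.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:shape} and Corollary \ref{cor:convex}}

\begin{proof}[\bf Proof of Proposition \ref{prop:shape}]
Take $\kappa_j$ and $g_j$ from Lemma \ref{lm:global}, and put $f_0=f-\sum_{j\ge1}g_j/(p\kappa_j)$. For a.e.\ $x$ and all $t\in[0,T)$, equation \eqref{eq:HJ} reads
\[
g_0+\sum_{j\ge1}\frac{g_j}{(1-\kappa_jt)^p}=\Big\|\nabla f_0+\frac tq\nabla g_0+\sum_{j\ge1}\frac{\nabla g_j}{p\kappa_j(1-\kappa_jt)^{p-1}}\Big\|^q .
\]
At $t=0$ this is $\sum_jg_j=\|\nabla f\|^q$. We claim that
\begin{equation}\label{eq:eik}
\nabla g_0=0,\qquad\|\nabla f_0\|^q=g_0,\qquad\|\nabla g_j\|=p|\kappa_j|\,g_j^{1/q}\quad(j\ge1).
\end{equation}
For $p=2$ both sides are rational in $t$, and \eqref{eq:eik} follows by comparing them at infinity and at the double poles. For $p\ne2$, at most one $g_j(x)$ is nonzero, and $\nabla g_j(x)=0$ whenever $g_j(x)=0$. Raise both sides to the power $2/q$. If $g_j(x)>0$ for some $j\ge1$, the result is a quadratic identity in $(1-\kappa_jt)^{1-p}$. Otherwise it is a quadratic identity in $t$. Comparing coefficients gives \eqref{eq:eik}. The proposition follows with $d_j=g_j^{1/p}/|\kappa_j|$.
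\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:convex}]
Let $\ell$ be solvable. The continuous function $g=\sum_jg_j$ satisfies $g^{1/p}=|\ell'|^{q-1}$ a.e. Let $I_+=(b_+,\infty)$ and $I_-=(-\infty,b_-)$ be the maximal open intervals, possibly empty, on which $\ell$ is strictly increasing and strictly decreasing. On each of them $g$ is positive and monotone. By disjointness and connectedness, it equals a single $g_j$ there. By Proposition \ref{prop:shape}, $g^{1/p}$ is therefore affine on that interval, with slope of absolute value $|\kappa_j|$.

If one of the intervals is $\R$, the slope is zero and $\ell$ is affine. Otherwise, if $g$ vanishes at each finite endpoint, integration gives (c). If $g$ is positive at an endpoint, then some $g_j$ is positive on both sides of it. In that case $b_-=b_+=b$ and $g^{1/p}=|\kappa_j|\,|x-b|+g(b)^{1/p}$. This gives $|x-b|$ if $\kappa_j=0$, and (b) otherwise.

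Conversely, (a) and (b) are solvable by Theorems 3 and 4 of \citet{WLM22}. A loss in (c) is the maximum of its two terms, and the envelope of each term is a multiple of that term. So Theorem \ref{th:main}(ii) holds.
\end{proof}

\subsection{Proofs of Theorem \ref{th:moments} and Corollary \ref{cor:moments}}
We first record some elementary facts about the eikonal equation.

\begin{lemma}\label{lm:eikonal}
\begin{itemize}
\item[(i)] A $C^\infty$ function on $\R^n$ whose gradient has constant norm is affine.
\item[(ii)] Let $d\not\equiv0$ be nonnegative and $1$-Lipschitz, and suppose that $d$ is $C^\infty$ with $\|\nabla d\|=1$ on $\{d>0\}$. Then $d$ is the distance to a nonempty closed convex set $L$. If also $d^p\in C^\infty(\R^n)$, then $p$ is an even integer and $L$ is an affine subspace.
\item[(iii)] If $f$ is solvable and $f,g_0,\dots,g_r$ in Proposition \ref{prop:shape} are $C^\infty$, then $f$ is a polynomial of degree at most $p$. It is affine unless $p$ is an even integer.
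\end{itemize}
\end{lemma}

\begin{proof}
We begin with (ii). Since $\nabla^2d\,\nabla d=0$, gradient lines are straight. So if $d(x)>0$ and $v=\nabla d(x)$, then $d(x+sv)=d(x)+s$ for $s\ge-d(x)$. Hence $d$ is the distance to $L=\{d=0\}$. For every $x'$,
\[
d(x')\ge d(x)+s-\|x+sv-x'\|\to d(x)+v^\top(x'-x)\quad\text{as }s\to\infty.
\]
Thus $d$ and $L$ are convex. The same argument, applied to a function and to its negative, proves (i).

Let $v$ be a unit outer normal of $L$ at $z$. Then $d(z+sv)^p=s^p$ for $s\ge0$. If $d^p$ is smooth, then $p$ is an integer, and it is even because $d^p\ge0$. Taylor's formula then gives $d(z-sv)/s\to1$ as $s\downarrow0$. By convexity and the Lipschitz bound, $d(z-sv)=s$ for all $s\ge0$, so $-v$ is also an outer normal. Hence every supporting hyperplane of $L$ contains $L$, and $L$ is affine. Statement (iii) follows from (i), (ii) and Proposition \ref{prop:shape}.
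\end{proof}

Let $L^p$ be the space of $\R^n$-valued random vectors with norm $\|X\|_p=(\E[\|X\|^p])^{1/p}$. It is uniformly convex and uniformly smooth \citep[and duality]{D41}. As the probability space is atomless,
\begin{equation}\label{eq:lift}
W_p(F_X,F)=\inf\{\|X-Y\|_p:Y\sim F\}\quad\text{for every }X\in L^p.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th:moments}]
We may assume that $1,\psi_1,\dots,\psi_m$ are linearly independent. Let $\cE$ be their span, and write $\psi=(\psi_1,\dots,\psi_m)$. Let $\mathcal A$ be the set of $a\in\R^m$ for which all envelopes of $a^\top\psi$ lie in $\cE$. For $a\in\mathcal A$, the function $a^\top\psi$ is solvable by Theorem \ref{th:main}.

Fix $c<\sup J$, and let $\Delta_c(X)$ be the $L^p$-distance from $X$ to $\{Y:J(F_Y)>c\}$. By \eqref{eq:lift}, $\Delta_c(X)=\inf\{\epsilon:J_\epsilon(F_X)>c\}$. So \eqref{eq:mom} gives $\Delta_c=\Lambda\circ\Psi$ for some function $\Lambda$, where $\Psi(X)=\E[\psi(X)]$. We show that $-\nabla\Lambda\in\mathcal A$ wherever the gradient exists.

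\smallskip\noindent\emph{(a) Regularity of $\Lambda$.}
By Assumption \ref{ass:psi}, $\Psi$ is $C^1$ on $L^p$. Its range is convex; let $\mathcal O$ be the interior of the range. If $X$ has full support, then $D\Psi(X)$ is onto, since $\nabla(a^\top\psi)(X)=0$ a.s.\ forces $a=0$. Hence $\Psi(X)\in\mathcal O$, and $\Psi$ has a local $C^1$ right inverse through $X$. Conversely, mixing with a Gaussian shows that every point of $\mathcal O$ is the image of some $X$ with full support. Therefore $\Lambda$ is locally Lipschitz on $\mathcal O$. For $X$ with full support, $\Delta_c$ is Fr\'echet differentiable at $X$ if and only if $\Lambda$ is differentiable at $\Psi(X)$. In that case its gradient is $\nabla(a^\top\psi)(X)$ with $a=\nabla\Lambda(\Psi(X))$.

\smallskip\noindent\emph{(b) A nearest point.}
Let $\Lambda$ be differentiable at $\mu=\Psi(X)$, where $X$ has full support. Put $f=-\nabla\Lambda(\mu)^\top\psi$ and $s_0=\Lambda(\mu)$. If $s_0=0$, then $\mu$ minimizes $\Lambda$ and $f=0$. So assume $s_0>0$.

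Take $Y_k$ with $J(F_{Y_k})>c$ and $\|Y_k-X\|_p\to s_0$, and let $V_k=(Y_k-X)/\|Y_k-X\|_p$. For $0<s<s_0$ we have $\Delta_c(X+sV_k)\le\|Y_k-X\|_p-s$. Letting $k\to\infty$ and then $s\downarrow0$, Fr\'echet differentiability gives $\liminf_k\E[\nabla f(X)^\top V_k]\ge1$. Since $\Delta_c$ is $1$-Lipschitz, it follows that $\|\nabla f(X)\|_q=1$. By uniform convexity, $V_k\to\nabla H(\nabla f(X))$. Define
\[
\Gamma_s(x)=x+s\nabla H(\nabla f(x)),\qquad Y=\Gamma_{s_0}(X).
\]
Then $\Delta_c(Y)=0$ and $\|Y-X\|_p=s_0$. As $\Delta_c$ is law invariant and $1$-Lipschitz, $(X,Y)$ is an optimal coupling.

\smallskip\noindent\emph{(c) The potentials along the segment from $X$ to $Y$ lie in $\cE$.}
By Kantorovich duality \citep[Theorem 5.10]{V09}, there is a function $\chi$ such that
\begin{equation}\label{eq:pot}
\chi(x')+c_{s_0}(x',\Gamma_{s_0}(x))\ge\chi(x)+c_{s_0}(x,\Gamma_{s_0}(x))
\end{equation}
for all $x,x'$ in a set of full $F_X$-measure, on which $\chi$ is finite. That set is dense and $\Gamma_{s_0}$ is continuous, so $\chi$ extends to a locally Lipschitz function satisfying \eqref{eq:pot} everywhere. Using \eqref{eq:pot} also with $x$ and $x'$ exchanged shows that $\nabla\chi=\nabla f$. So we may take $\chi=f$.

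Put $v_0=f$ and, for $0<s<s_0$,
\[
v_s(z)=\min_x\{f(x)+c_s(x,z)\}.
\]
By \eqref{eq:pot} the objective is coercive, so the minimum is attained and $v_s$ is locally Lipschitz. A minimizer satisfies $z=\Gamma_s(x)$, so $\Gamma_s$ is onto. Conversely, \eqref{eq:pot} and (E3) show that every $x$ is a minimizer for $z=\Gamma_s(x)$. Thus $\nabla v_s(\Gamma_s(x))=\nabla f(x)$ whenever the left side exists. Also, (E3) gives $v_s(y)-c_t(z,y)\le v_{s-t}(z)$, with equality at $z=\Gamma_{s-t}(x)$ and $y=\Gamma_s(x)$. Hence the envelopes of $v_s$ are
\begin{equation}\label{eq:back}
(v_s)_t=v_{s-t},\qquad0<t\le s.
\end{equation}

For all $Z\in L^p$ we have $s_0-\|Z-X\|_p\le\Delta_c(Z)\le\|Z-Y\|_p$. At $Z=\Gamma_s(X)$ the two bounds agree, and both have gradient $-\nabla f(X)$. So $\Delta_c$ is Fr\'echet differentiable there, with this gradient. Since $\Gamma_s$ is continuous and onto, $\Gamma_s(X)$ has full support. By (a) and continuity, there is $f_s\in\cE$ with $\nabla f_s(\Gamma_s(x))=\nabla f(x)$ for all $x$. Hence $\nabla v_s=\nabla f_s$ a.e., and $v_s\in\cE$.

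\smallskip\noindent\emph{(d) All envelopes of $f$ lie in $\cE$.}
Fix $s\in(0,s_0)$. By \eqref{eq:back}, Lemma \ref{lm:global} applies to $v_s$ with $T'=s$. Let $\tilde u(t,\cdot)\in\cE$, $0\le t<T_1$, be the right side of \eqref{eq:global}. It is $C^1$, and it solves \eqref{eq:HJ} for all $t<T_1$ by analyticity in \eqref{eq:analytic}. Along any $C^1$ path $y(\cdot)$ from $x$, Young's inequality gives
\[
\frac{\dd}{\dd r}\tilde u(t-r,y(r))\le\|\dot y(r)\|^p/p.
\]
Equality holds if $\dot y=\nabla H(\nabla\tilde u)$, and this equation has a solution on $[0,t]$ because its right side is continuous with linear growth. Straight paths give $\tilde u(t,x)\ge(v_s)_t(x)$. The equality case and Jensen's inequality give the reverse. Since $\tilde u$ blows up at $T_1$ if $T_1<\infty$, all envelopes of $v_s$ lie in $\cE$. By (E3), so do all envelopes of $f=(v_s)_s$. Thus $-\nabla\Lambda(\mu)\in\mathcal A$.

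\smallskip\noindent\emph{(e) Conclusion.}
Choose a basis $a_1,\dots,a_k\in\mathcal A$ of the span of $\mathcal A$, and put $f_i=a_i^\top\psi$. These functions do not depend on $c$. The function $\Lambda$ is locally Lipschitz on the convex open set $\mathcal O$, and its gradient lies a.e.\ in that span. So for $X$ with full support, $\Delta_c(X)$ depends only on the numbers $\E[f_i(X)]$. Mixing with a Gaussian of vanishing weight extends this to all $X$. By continuity of $J$,
\[
J_\epsilon(F_X)=\sup\{c<\sup J:\Delta_c(X)<\epsilon\}\quad(\epsilon>0),\qquad J=\lim_{\epsilon\downarrow0}J_\epsilon.
\]
This proves the first assertion. The functions $g_j$ associated with $f_i$ lie in $\cE$, so the second assertion follows from Lemma \ref{lm:eikonal}(iii).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:moments}]
Necessity follows from Theorem \ref{th:moments}. For sufficiency in (ii), the means attained in $\B_p(G,\epsilon)$ form the ball of radius $\epsilon$ around the mean of $G$. For (i), let $X$ and $X'$ have the same mean and covariance. Some linear isometry of the scalar space $L^2$ fixes the constants and maps each $X_i$ to $X_i'$. Applied componentwise, it preserves distances, means and covariances. Hence $J_\epsilon(F_X)=J_\epsilon(F_{X'})$.
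\end{proof}

\section{Proofs of Section \ref{sec:reg}}

\begin{proof}[\bf Proof of Theorem \ref{th:nominal}]
The space $\M_p(\R^n)$ is geodesic, so the range $I$ of $J$ is an interval. Since $J$ is unsaturated, $I$ has no largest element and contains every $J_\epsilon(G)$. By \eqref{eq:lift} and continuity, $J_\epsilon(F_X)=\sup_{\|V\|_p\le\epsilon}J(F_{X+V})$. The implication (ii)$\Rightarrow$(i) is immediate, and (iii)$\Rightarrow$(ii) follows by exchanging two suprema.

\underline{(i)$\Rightarrow$(ii)}: For $s\le c$ in $I$, let $\delta(s,c)=\inf\{\epsilon:\Phi(s,\epsilon)>c\}$. This is the distance to $\{J>c\}$ from every $G$ with $J(G)=s$. A geodesic from $\{J\le c\}$ to $\{J>c\}$ has a last point with $J=c$, so $\delta(c,c)=0$. Thus every point of level $c$ lies in the closure of $\{J>c\}$, and $\delta(s,c)$ is also the distance from $G$ to $\{J=c\}$. It is positive for $s<c$, by continuity.

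Let $s\le c\le c'$. The triangle inequality gives $\delta(s,c')\le\delta(s,c)+\delta(c,c')$. Equality holds because every geodesic from level $s$ to level $c'$ crosses level $c$. So $\delta(s,c)=\phi(c)-\phi(s)$ for a strictly increasing $\phi$, and $\phi\circ J$ is $1$-Lipschitz. The range of $\phi$ is then an interval, so $\phi$ is continuous. The Lipschitz property gives $\phi(J_\epsilon(G))\le\phi(J(G))+\epsilon$. For $c=J_\epsilon(G)$, the ball $\B_p(G,\epsilon)$ misses $\{J>c\}$. So $\delta(J(G),c)\ge\epsilon$, which is the reverse inequality.

\underline{(ii)$\Rightarrow$(iii)}: The function $K(X)=\phi(J(F_X))$ satisfies
\begin{equation}\label{eq:K}
\sup_{\|V\|_p\le\epsilon}K(X+V)=K(X)+\epsilon,
\end{equation}
and so it is $1$-Lipschitz. A differentiable norm on $\R^n$ is uniformly smooth, and hence so is $L^p$ \citep[and duality]{D41}. Fix $X,U\in L^p$. For $R>1$, choose $V$ with $\|V\|_p\le R$ and $K(X+V)\ge K(X)+R-1/R$. Then $\|V\|_p\ge R-1/R$ and $K(X\pm U)\ge K(X+V)-\|V\mp U\|_p$. Therefore
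\[
K(X+U)+K(X-U)-2K(X)\ge2\|V\|_p-\|V-U\|_p-\|V+U\|_p-2/R.
\]
By uniform smoothness, the right side tends to zero as $R\to\infty$. So $K$ is convex. A continuous convex function on a reflexive space is Fr\'echet differentiable on a dense set \citep{P93}. At such points the derivative has norm one, by \eqref{eq:K}. Since $K$ is Lipschitz, it is the supremum of its tangent affine functions at these points. This is (iii).
\end{proof}

\section{Proofs of Section \ref{sec:beyond}}

\begin{proof}[\bf Proof of Corollary \ref{cor:smooth}]
Envelopes of affine functions are affine, and for $p=2$ envelopes of quadratic functions are quadratic. This proves sufficiency. Now let $f$ be solvable.

For $p=2$ and small $t$, the maximizer is the smooth solution of $y=x+t\nabla f(y)$, also near critical points of $f$. So $u_t$ is smooth on any given bounded open set for small $t$. By \eqref{eq:global}, all $g_j$ are smooth, and Lemma \ref{lm:eikonal}(iii) applies.

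Let $p$ not be an integer, and suppose that $r\ge1$ in Proposition \ref{prop:shape}. By disjointness, $g_0=0$, so $f_0$ is constant. On $\{d_1>0\}$ we have $f=f_0+Cd_1^p$ with $C\ne0$, so $d_1$ is smooth there. By Lemma \ref{lm:eikonal}(ii), there is a ray with $f(z+sv)=f_0+Cs^p$ for $s\ge0$. This contradicts smoothness at $z$. Hence $f=f_0$, which is affine by Lemma \ref{lm:eikonal}(i).
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:reg}]
(i) Applying Theorem \ref{th:nominal}(iii) to constant vectors shows that $\{(x_1,z):\rho(x_1-h(z))\le c\}$ is closed and convex. It therefore equals $\{h(z)+a\le x_1\le h(z)+b\}$ for some real $a\le b$. Convexity of this set means that $h$ is both convex and concave.

(ii) If $h$ is affine, then $f$ is solvable by \eqref{eq:proj} and Corollary \ref{cor:convex}. Conversely, let $f$ be solvable. By Proposition \ref{prop:shape}, $\|\nabla f\|^{q-1}$ agrees a.e.\ with the globally Lipschitz function $(g_0+\sum_j|\kappa_j|^pd_j^p)^{1/p}$. Where $h$ is smooth,
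\[
\|\nabla f\|^{q-1}=\Big(p\sqrt{1+\|\nabla h(z)\|^2}\Big)^{q-1}|x_1-h(z)|.
\]
Comparing two values of $z$ as $x_1\to\infty$ shows that $\|\nabla h\|$ is constant on that set. So $\|\nabla f\|^q=Cf$ on a dense open set. Differentiating gives $Mw=(C/p)w$, so $C/p$ is the only active eigenvalue. The construction in Lemmas \ref{lm:local} and \ref{lm:global} then yields $u_t=(1+C\gamma_{C/p}(t))f$. By \eqref{eq:dual}, $J_\epsilon(G)$ is a function of $J(G)$ and $\epsilon$. The criterion $J$ is unsaturated, so part (i) applies.
\end{proof}

\end{document}
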